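\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qad}{Q^{\mathrm{ad}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathsf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Compactness and Strong Stationarity in Coefficient Control]
{Compactness and Strong Stationarity in Coefficient Control of the Planar Obstacle Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study control in the matrix coefficient of an obstacle problem on a bounded planar domain, with a constant obstacle, eigenvalue bounds on the control, a tracking objective and an $L^2$ control cost. For square integrable data, we show that in the regularization limit every sequence of $L^2$-local minimizers of the regularized problems has a strongly convergent subsequence with a C-stationary limit. If the domain is Lipschitz and simply connected and the load is bounded and positive, then every $L^2$-local minimizer of the unregularized problem, other than the constant lower bound, is strongly stationary. This holds although the control constraint is active almost everywhere. Examples show that the exception is needed and that a nonnegative load is not sufficient. Both theorems rest on a conservation law obtained from domain variations.
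\end{abstract}

\maketitle

\section{Introduction}
This article is concerned with the optimization problem
\begin{equation}\label{eq:P}\tag{P}
\begin{aligned}
\min\;&J(q,u)=\frac12\|u-u_d\|^2+\frac\alpha2\|q\|^2\\
&\text{s.t.}\;\left\{\begin{aligned}
(q\nabla u,\nabla(v-u))&\ge(f,v-u)&\forall v&\in K,\\
u&\in K,&q&\in\Qad,
\end{aligned}\right.
\end{aligned}
\end{equation}
on a bounded domain $\Omega\subset\R^2$. Here $K$ is given by a constant upper obstacle $\psi$, and $\Qad$ consists of the symmetric matrix fields with eigenvalues in $[q_{\min},q_{\max}]$. The regularized problem $(P_\gamma)$ is obtained on replacing the variational inequality by
\begin{equation}\label{eq:reg}
-\nabla\cdot(q\nabla u)+r_\gamma(u)=f,\qquad r_\gamma(u)=\gamma\max(u-\psi,0)^3,\qquad u\in H^1_0(\Omega).
\end{equation}

Hehl, Khimin, Neitzel, Simon, Wick and Wollner~\cite{HKNSWW} proved by H-convergence that \eqref{eq:P} has solutions. Their Theorems~4.3 and~4.4 state that solutions of $(P_\gamma)$ converge strongly along a subsequence as $\gamma\to\infty$, and that the limit is C-stationary. Simon and Wollner~\cite{SW} carried out the limit analysis for $f\in L^\infty(\Omega)$ and a related penalty. These two papers are the closest to ours. They leave two questions.

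The first concerns local minimizers. Problem $(P_\gamma)$ is not convex, so one cannot expect to find its global solutions. For a sequence of local minimizers there is no information on the objective values, and the $L^2$ cost provides no compactness. The controls might therefore develop microstructure, in which case the products $q\nabla u$ and $\nabla u\otimes\nabla p$ in the optimality system need not pass to the limit.

The second concerns the strength of the optimality system. C-stationarity does not rule out descent directions, whereas strong stationarity does; see~\cite{HW} for the hierarchy of these concepts. For control in the right hand side, strong stationarity goes back to~\cite{Mignot,MP} in the unconstrained case. Wachsmuth~\cite{W14} extended it to control bounds under compatibility conditions, and showed that it can fail without them. Regularization yields C-stationarity~\cite{SchW} and refinements of it~\cite{RW,AW}. The classical proof of strong stationarity needs a dense set of feasible perturbations. For \eqref{eq:P} this approach meets a basic difficulty: the smaller eigenvalue of an optimal control equals $q_{\min}$ almost everywhere.

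We answer both questions, with local minimality understood in $L^2$.
\begin{itemize}
\item For all $f,u_d\in L^2(\Omega)$, all $\alpha>0$ and all $0<q_{\min}<q_{\max}$, every sequence of \emph{local} minimizers of $(P_\gamma)$, $\gamma\to\infty$, has a strongly convergent subsequence with a C-stationary limit (Theorem~\ref{thm:conv}).
\item If $\Omega$ is Lipschitz and simply connected and $f\in L^\infty(\Omega)$ is positive a.e., then every local minimizer of \eqref{eq:P} other than $q\equiv q_{\min}I$ is \emph{strongly} stationary (Corollary~\ref{cor:strong}). Nothing is assumed about where the bounds are active, or about the regularity of $q$ or of the contact set. Theorem~\ref{thm:strong} is a version for arbitrary bounded domains and bounded loads, with an explicit exceptional set.
\end{itemize}
We are not aware of earlier results of either kind for \eqref{eq:P}. Our adjoint states converge weakly in $H^1_0(\Omega)$, and our multiplier $\mu$ lies in $H^{-1}(\Omega)$. The stronger assertions on these two variables announced in~\cite[Theorem~4.3]{HKNSWW} are neither used nor claimed here.

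Both proofs exploit that $\Qad$ is invariant under composition with diffeomorphisms. This gives a conservation law in addition to the usual optimality system. Such laws, and their complex form as Hopf differentials, are standard for harmonic maps~\cite{Helein}. Their role in excluding oscillating critical points is studied in~\cite{DDKT}. We combine the conservation law with compensated compactness~\cite{Tartar} for the first result, and with quasiconformal coordinates~\cite{AN,AIM} for the second. In the second proof, strong stationarity follows from uniqueness of multipliers, as it does in finite dimensions~\cite{SS}.

Section~\ref{sec:setting} fixes the setting. In Section~\ref{sec:first}, we derive first order conditions that include the conservation law. The regularization limit is treated in Section~\ref{sec:reg} and strong stationarity in Section~\ref{sec:strong}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:out} lists what remains open.

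\section{Problem Statement and Preliminaries}\label{sec:setting}
In this section, we state our assumptions and the facts on the state equation that we need.

\subsection{Notation and Assumptions}
Let $\Omega\subset\R^2$ be bounded, open and connected, let $f,u_d\in L^2(\Omega)$, and let $\alpha,\psi>0$ be constants. We abbreviate $m=q_{\min}$ and $M=q_{\max}$, where $0<m<M$, and set
\begin{align*}
\Qad&=\{q\in L^2(\Omega;\R^{2\times2}_{\mathrm{sym}})\mid mI\preccurlyeq q\preccurlyeq MI\text{ a.e.}\},\\
K&=\{v\in H^1_0(\Omega)\mid v\le\psi\}.
\end{align*}
The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$. Matrices carry the Frobenius norm, and their divergence is taken by rows. We write $a\wedge b=a_1b_2-a_2b_1$ and $v=v^+-v^-$. When convenient, we identify $\R^2$ with $\mathbb C$. A bar always denotes conjugation, and $\partial,\bar\partial$ are the Wirtinger derivatives.

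The solution of the variational inequality is $u=S(q)$. A \emph{local minimizer} of \eqref{eq:P} minimizes $J(q,S(q))$ on an $L^2$-neighborhood in $\Qad$. Local minimizers of $(P_\gamma)$ are defined in the same way.

We use the following interior estimates, see~\cite[Chapter~8]{GT} and~\cite{Meyers}. There is $s>2$, depending only on $M/m$, such that any $v\in H^1_{\mathrm{loc}}$ with $\nabla\cdot(q\nabla v)\in L^2_{\mathrm{loc}}$ is locally H\"older continuous and has $\nabla v\in L^s_{\mathrm{loc}}$. The corresponding bounds are uniform in $q\in\Qad$. The letter $s$ always denotes this exponent.

\subsection{The Obstacle Problem}
For $u=S(q)$, the multiplier $\lambda=f+\nabla\cdot(q\nabla u)$ satisfies $\lambda(u-\psi)=0$ and the Lewy--Stampacchia inequality $0\le\lambda\le f^+$, see~\cite[Chapter~5]{Rodrigues}. Thus $u$ is continuous, and $\cI=\{u<\psi\}$ is open. We put $\cA=\Omega\setminus\cI$ and
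\begin{align*}
N&=H^1_0(\cI)=\{\varphi\in H^1_0(\Omega)\mid\varphi=0\text{ q.e.\ on }\cA\},\\
V&=\{\varphi\in H^1_0(\Omega)\mid\lambda\varphi=0\text{ a.e.}\}.
\end{align*}
The critical cone is
\[
\cK=\{\varphi\in H^1_0(\Omega)\mid\varphi\le0\text{ q.e.\ on }\cA,\ (\lambda,\varphi)=0\}=\{\varphi\in V\mid\varphi^+\in N\}.
\]
For fixed $q$, let $\hat S_q\colon H^{-1}(\Omega)\to H^1_0(\Omega)$ map the load to the solution of the obstacle problem. This map is Lipschitz. By~\cite{Mignot}, see also~\cite[Lemma~3.1]{HKNSWW}, it is directionally differentiable, and $z=Z(h):=\hat S_q'(f;h)$ is characterized by
\begin{equation}\label{eq:Z}
z\in\cK,\qquad\langle\tilde\lambda,z\rangle=0,\qquad\langle\tilde\lambda,\varphi\rangle\le0\quad\forall\varphi\in\cK,
\end{equation}
where $\tilde\lambda=h+\nabla\cdot(q\nabla z)$.

The next lemma is of a known type, cf.~\cite{BH}. We include its short proof.

\begin{lemma}\label{lem:contact}
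Let $f\in L^\infty(\Omega)$ and $u=S(q)$. For $x_0\in\cA$ and small $r$, we have $\|\nabla u\|_{L^2(B_r(x_0))}\le Cr^2$. Moreover, $\lambda=f$ a.e.\ on $\cA$.
\end{lemma}
\begin{proof}
The function $w=\psi-u\ge0$ vanishes at $x_0$, and $\nabla\cdot(q\nabla w)=f-\lambda$ is bounded. Harnack's inequality gives $w\le Cr^2$ on $B_{2r}(x_0)$, and Caccioppoli's inequality gives the first claim.

Let $x_0$ also be a density point of $\cA$ and a Lebesgue point of $f-\lambda$. Take $\varphi\in C_c^\infty(B_1)$ with integral one, and set $\varphi_r=\varphi((\cdot-x_0)/r)$. Since $\nabla w=0$ a.e.\ on $\cA$,
\[
|(f-\lambda,\varphi_r)|\le Cr^{-1}|B_r(x_0)\setminus\cA|^{1/2}r^2=o(r^2).
\]
Hence $(f-\lambda)(x_0)=0$.
\end{proof}

\section{First Order Necessary Optimality Conditions}\label{sec:first}
In this section, we show that local minimizers of both problems satisfy the following system. For $a,b\in\R^2$, put
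\[
T(a,b)=a\otimes qb+b\otimes qa-(qa\cdot b)I.
\]

\begin{definition}\label{def:adj}
Let $q\in\Qad$, let $u\in H^1_0(\Omega)$ be continuous, and set $g=u-u_d$. We call $p\in H^1_0(\Omega)$ \emph{compatible} with $(q,u)$ if
\begin{subequations}\label{eq:sys}
\begin{align}
-\nabla\cdot(q\nabla p)&=g&&\text{in }\{u<\psi\},\label{eq:adj}\\
(\alpha q-\nabla u\otimes\nabla p,\hat q-q)&\ge0&&\forall\hat q\in\Qad,\label{eq:vi}\\
-\nabla\cdot\Big(T(\nabla u,\nabla p)+\frac\alpha2|q|^2I\Big)&=f\nabla p+g\nabla u&&\text{in }\{u<\psi\}.\label{eq:cons}
\end{align}
\end{subequations}
The equations are meant in the sense of distributions. If in addition $u=S(q)$ and $p\in V$, we call $p$ an \emph{adjoint state} for $q$, with multiplier $\mu=g+\nabla\cdot(q\nabla p)\in H^{-1}(\Omega)$.
\end{definition}

\subsection{Domain Variations}
Let $X$ be the convex set of pairs $(d,\xi)$ with $q+d\in\Qad$ and $\xi\in C_c^\infty(\{u<\psi\};\R^2)$. Define
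\begin{align*}
\dot q&=d+(\nabla\cdot\xi)q-D\xi\,q-q\,D\xi^T,\\
\langle\Lambda(d,\xi),\varphi\rangle&=-(\dot q\nabla u,\nabla\varphi)-(f,\xi\cdot\nabla\varphi),\\
\ell(d,\xi)&=\alpha(q,d)+\frac\alpha2(|q|^2,\nabla\cdot\xi)-(g,\xi\cdot\nabla u).
\end{align*}
Rearranging terms gives
\begin{multline*}
\langle\Lambda(d,\xi),p\rangle+\ell(d,\xi)=(\alpha q-\nabla u\otimes\nabla p,d)\\
+\Big(T(\nabla u,\nabla p)+\frac\alpha2|q|^2I,D\xi\Big)-(f\nabla p+g\nabla u,\xi).
\end{multline*}
Therefore \eqref{eq:vi} and \eqref{eq:cons} together are equivalent to
\begin{equation}\label{eq:lag}
\langle\Lambda(d,\xi),p\rangle+\ell(d,\xi)\ge0\qquad\forall(d,\xi)\in X.
\end{equation}

\begin{lemma}\label{lem:var}
(i) If $q$ is a local minimizer of \eqref{eq:P} and $u=S(q)$, then
\[
(g,Z(\Lambda(d,\xi)))+\ell(d,\xi)\ge0\qquad\forall(d,\xi)\in X.
\]
(ii) If $q$ is a local minimizer of $(P_\gamma)$ with state $u$, then the solution $p\in H^1_0(\Omega)$ of
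\begin{equation}\label{eq:regadj}
-\nabla\cdot(q\nabla p)+r_\gamma'(u)p=u-u_d
\end{equation}
is compatible with $(q,u)$.
\end{lemma}
\begin{proof}
For small $t>0$, the map $\Phi_t=\mathrm{id}+t\xi$ is a diffeomorphism of $\Omega$. The controls $q_t=(q+td)\circ\Phi_t^{-1}$ lie in $\Qad$ and tend to $q$ in $L^2$. Let $u_t$ be their states, and set
\begin{align*}
\tilde u_t&=u_t\circ\Phi_t,\qquad f_t=\det D\Phi_t\;f\circ\Phi_t,\\
\tilde q_t&=\det D\Phi_t\;D\Phi_t^{-1}(q+td)D\Phi_t^{-T},
\end{align*}
where $D\Phi_t^{-1}$ is the inverse matrix. Then $\tilde q_t=q+t\dot q+O(t^2)$ in $L^\infty$. Moreover, $(f_t-f)/t\to\nabla\cdot(f\xi)$ in $H^{-1}(\Omega)$. This is clear for smooth $f$, and it extends to $f\in L^2(\Omega)$ by density because
\[
|(f_t-f,\varphi)|=|(f,\varphi\circ\Phi_t^{-1}-\varphi)|\le Ct\|f\|\|\nabla\varphi\|.
\]

In case (i), $K$ is invariant under composition with $\Phi_t$. A change of variables thus gives
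\[
\tilde u_t=\hat S_q\big(f_t+\nabla\cdot((\tilde q_t-q)\nabla\tilde u_t)\big).
\]
As $\tilde u_t$ is bounded in $H^1_0(\Omega)$, we obtain $\tilde u_t\to u$. So the argument of $\hat S_q$ is $f+t\Lambda(d,\xi)+o(t)$, and $(\tilde u_t-u)/t\to z:=Z(\Lambda(d,\xi))$.

In case (ii), the transformed equation is
\[
-\nabla\cdot(\tilde q_t\nabla\tilde u_t)+\det D\Phi_t\;r_\gamma(\tilde u_t)=f_t.
\]
By the implicit function theorem, its solution is a $C^1$ function of $(\tilde q_t,\det D\Phi_t,f_t)\in L^\infty\times L^\infty\times H^{-1}$. Since $(\nabla\cdot\xi)r_\gamma(u)=0$, the quotient $(\tilde u_t-u)/t$ tends to the solution $z$ of $-\nabla\cdot(q\nabla z)+r_\gamma'(u)z=\Lambda(d,\xi)$.

In both cases, $(u_t-u)/t\to z-\xi\cdot\nabla u$ in $L^2(\Omega)$ and $\|q_t\|^2=\int_\Omega|q+td|^2\det D\Phi_t$. Local minimality yields $(g,z)+\ell(d,\xi)\ge0$, which proves (i). In case (ii), $(g,z)=\langle\Lambda(d,\xi),p\rangle$, so \eqref{eq:lag} holds. Equation \eqref{eq:adj} follows from \eqref{eq:regadj}.
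\end{proof}

\subsection{Two Adjoint States}
We dualize Lemma~\ref{lem:var}(i) with the following representation. It is a dual form of the pointwise concavity of the solution map, whose use in optimal control goes back to~\cite{Mignot}; see also~\cite{CW}.

Call a closed subspace $L$ with $N\subset L\subset V$ \emph{solid} if $\varphi\in L$, $v\in H^1_0(\Omega)$ and $|v|\le|\varphi|$ imply $v\in L$. Both $N$ and $V$ are solid. For $0\le G\in L^2(\Omega)$, let $y_L(G)\in L$ solve $(q\nabla y,\nabla\varphi)=(G,\varphi)$ for all $\varphi\in L$, and set
\[
Y(G)=\{y\in-\cK\mid(q\nabla y,\nabla\varphi)\ge(G,\varphi)\ \ \forall\varphi\in\cK\}.
\]

\begin{lemma}\label{lem:dual}
The set $Y(G)$ is closed, convex and bounded by $C\|G\|$ in $H^1_0(\Omega)$, with $C=C(\Omega,m)$. It contains $y_L(G)$ for every solid $L$, and
\[
(G,Z(h))=\min_{y\in Y(G)}\langle h,y\rangle\qquad\forall h\in H^{-1}(\Omega).
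\]
\end{lemma}
\begin{proof}
Closedness and convexity are clear, and $\varphi=-y$ gives the bound.

Let $y=y_L(G)$. Testing with $y^-$ shows $y\ge0$, so $y\in-\cK$. For $0\le v\in H^1_0(\Omega)$, testing with $\min(v,y/\varepsilon)\in L$ gives
\[
\int_{\{\varepsilon v<y\}}q\nabla y\cdot\nabla v\le(G,v).
\]
As $\varepsilon\downarrow0$, we get $(q\nabla y,\nabla v)\le(G,v)$. For $\varphi\in\cK$, we use this with $v=\varphi^-$ and the equation with $\varphi^+\in N$. This shows $y\in Y(G)$.

Let $z$ and $\tilde\lambda$ be as in \eqref{eq:Z}. For $y\in Y(G)$,
\begin{equation}\label{eq:weakdual}
\langle h,y\rangle=(q\nabla z,\nabla y)+\langle\tilde\lambda,y\rangle\ge(G,z).
\end{equation}
The functional $\tilde\lambda$ vanishes on $N$ and is nonnegative on the nonnegative elements of $V$. Hence $L=\{\varphi\in V\mid\langle\tilde\lambda,|\varphi|\rangle=0\}$ is a solid subspace on which $\tilde\lambda$ vanishes. It contains $z$, because $|z|=2z^+-z$ and $z^+\in N$. So equality holds in \eqref{eq:weakdual} for $y=y_L(G)$.
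\end{proof}

\begin{proposition}\label{prop:two}
Every local minimizer of \eqref{eq:P} has adjoint states $p_0,p_1$, bounded by $C\|g\|$ in $H^1_0(\Omega)$, such that $p_0\in\cK$ and the multiplier $\mu_1$ of $p_1$ is nonnegative on $\cK$.
\end{proposition}
\begin{proof}
Fix $\hat y\in Y(g^+)$. Lemmas~\ref{lem:var}(i) and~\ref{lem:dual} give
\[
\inf_{(d,\xi)\in X}\ \max_{y\in Y(g^-)}\big[\langle\Lambda(d,\xi),\hat y-y\rangle+\ell(d,\xi)\big]\ge0.
\]
The bracket is affine in each variable and weakly continuous in $y$. Both sets are convex, and $Y(g^-)$ is weakly compact. By the minimax theorem~\cite{Fan}, there is $y\in Y(g^-)$ such that $p=\hat y-y\in V$ satisfies \eqref{eq:lag}. Equation \eqref{eq:adj} holds because $N\subset\cK\cap-\cK$. Thus $p$ is an adjoint state.

The choice $\hat y=y_N(g^+)$ gives $p_0\in N+\cK=\cK$. The choice $\hat y=y_V(g^+)$ gives $p_1$ with $\langle\mu_1,\varphi\rangle=(q\nabla y,\nabla\varphi)-(g^-,\varphi)\ge0$ for $\varphi\in\cK$.
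\end{proof}

\subsection{Pointwise Structure of the Control}\label{sec:point}
Let $p$ be compatible with $(q,u)$, and write
\[
a=\nabla u,\qquad b=\nabla p,\qquad\kappa_\pm=\tfrac12(|a||b|\pm a\cdot b)\ge0.
\]
As in~\cite{DH}, \eqref{eq:vi} says that $q$ arises from the symmetric part of $a\otimes b/\alpha$ by projecting its eigenvalues onto $[m,M]$. These eigenvalues are $\kappa_+/\alpha$ and $-\kappa_-/\alpha$. Hence $q$ is a continuous function of $(a,b)$, with eigenvalues $m$ and
\begin{equation}\label{eq:theta}
\theta=\min(M,\max(m,\kappa_+/\alpha)).
\end{equation}
We set $\omega=\{\theta>m\}=\{q\ne mI\}$ and $P=\alpha\theta^2/2$.

On $\omega$, the unit eigenvector $n$ of $q$ for $\theta$ is parallel to $a/|a|+b/|b|$. With the reflection $R=2n\otimes n-I$ and $c=|b|/|a|$, we therefore have
\begin{equation}\label{eq:refl}
b=cRa,\qquad|a||b|\ge\kappa_+=c(a\cdot n)^2\ge\alpha\theta\qquad\text{on }\omega.
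\end{equation}
Note that $\theta$, $\omega$ and $R$ are determined by $q$ alone.

\begin{lemma}\label{lem:alg}
Let $\eta$ be a vector field with $\eta=c'Ra$ on $\omega$ for a real function $c'$. Then $T(a,\eta)$ is symmetric and trace free. With $H(a,\eta)=T_{11}-iT_{12}$, we have
\begin{equation}\label{eq:H}
T(a,\eta)=c'(qa\cdot a)R\ \text{ on }\omega,\qquad H(a,\eta)=m\,\bar a\,\bar\eta\ \text{ off }\omega.
\end{equation}
In particular, $m|a||\eta|\le|H(a,\eta)|\le M|a||\eta|$. For $H=H(a,b)$,
\begin{equation}\label{eq:alg}
\begin{gathered}
|H|=\theta\kappa_++m\kappa_-=\sqrt{(qa\cdot a)(qb\cdot b)},\\
qa\cdot b=\theta\kappa_+-m\kappa_-,\qquad|a\wedge b|=2\sqrt{\kappa_+\kappa_-},
\end{gathered}
\end{equation}
and the conservation law \eqref{eq:cons} takes the form
\begin{equation}\label{eq:hopf}
2\bar\partial H+2\partial P=-f\bar b-g\bar a\qquad\text{in }\{u<\psi\}.
\end{equation}
\end{lemma}
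\begin{proof}
Off $\omega$ we have $q=mI$. So $T_{11}=-T_{22}=m(a_1\eta_1-a_2\eta_2)$ and $T_{12}=T_{21}=m(a_1\eta_2+a_2\eta_1)$. At a point of $\omega$, use the basis $n,n^\perp$. Then $q=\operatorname{diag}(\theta,m)$ and $\eta=c'(a_1,-a_2)$, which gives
\[
T(a,\eta)=c'(\theta a_1^2+ma_2^2)\operatorname{diag}(1,-1),\qquad\kappa_+=ca_1^2,\qquad\kappa_-=ca_2^2.
\]
This proves \eqref{eq:H} and \eqref{eq:alg}. For symmetric trace free $T$, the conjugate of $\nabla\cdot T$ is $2\bar\partial(T_{11}-iT_{12})$. The conjugate of $\nabla P$ is $2\partial P$, and $|q|^2=\theta^2+m^2$. Hence \eqref{eq:hopf} is the conjugate of \eqref{eq:cons}.
\end{proof}

\section{Convergence of Local Minimizers of the Regularized Problem}\label{sec:reg}
In this section, we prove that the system \eqref{eq:sys} excludes oscillations of the control, and then pass to the limit $\gamma\to\infty$. We use the planar div-curl lemma~\cite{Tartar} in the following form. If $v_k\rightharpoonup v$ and $w_k\rightharpoonup w$ in $L^2_{\mathrm{loc}}$, and $\nabla\cdot v_k$ and $\operatorname{curl}w_k$ are bounded in $L^\beta_{\mathrm{loc}}$ for some $\beta>1$, then $v_k\cdot w_k\to v\cdot w$ as distributions.

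\begin{proposition}\label{prop:compact}
Let $q_k\in\Qad$, and let $u_k,p_k$ be bounded in $H^1_0(\Omega)$. Assume that $\nabla\cdot(q_k\nabla u_k)$ is bounded in $L^2(\Omega)$, that $\|(u_k-\psi)^+\|\to0$, and that $p_k$ is compatible with $(q_k,u_k)$. Then a subsequence of $q_k$ converges in $L^t$ for all $t<\infty$.
\end{proposition}
\begin{proof}
We use the notation of Section~\ref{sec:point} with an index $k$. By the interior estimates, $a_k$ is bounded in $L^s_{\mathrm{loc}}(\Omega)$. Along a subsequence, $u_k$ converges weakly in $H^1_0(\Omega)$ and locally uniformly to some $u\le\psi$, the fluxes $q_ka_k$ converge weakly to some $\sigma$, and $(a_k,b_k)$ generates a Young measure $(\nu_x)_{x\in\Omega}$. Since $q_k$ is bounded in $L^\infty$, it suffices to prove convergence in measure.

\emph{Step 1: The contact set.} By the div-curl lemma, $q_ka_k\cdot a_k\rightharpoonup\sigma\cdot\nabla u$ in $L^{s/2}_{\mathrm{loc}}(\Omega)$. The limit vanishes a.e.\ on $\{u=\psi\}$. So $a_k\to0$ in $L^2(A)$ for each compact $A\subset\{u=\psi\}$, and \eqref{eq:refl} gives
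\[
\alpha m|\omega_k\cap A|\le\int_A|a_k||b_k|\to0.
\]
Thus $q_k\to mI$ in measure on $\{u=\psi\}$.

\emph{Step 2: Bounds in $\{u<\psi\}$.} Let $B\Subset\{u<\psi\}$ be a disc. For large $k$, equations \eqref{eq:adj} and \eqref{eq:hopf} hold on a fixed neighborhood of its closure. Hence $b_k$ is bounded in $L^s(B)$. The right hand side of \eqref{eq:hopf} is then bounded in $L^\beta(B)$, where $1/\beta=1/2+1/s<1$.

The Beurling transform $\mathcal S$ is bounded on $L^s(\mathbb C)$ and satisfies $\bar\partial\mathcal S=\partial$. The functions $H_k+\mathcal S(\chi_BP_k)$ are thus bounded in $L^1(B)$, and their $\bar\partial$-derivatives are bounded in $L^\beta(B)$. So they are bounded in $W^{1,\beta}_{\mathrm{loc}}(B)\subset L^s_{\mathrm{loc}}(B)$. It follows that $H_k$ is bounded in $L^s_{\mathrm{loc}}(\{u<\psi\})$.

Every quantity averaged below is a continuous function of $(a,b)$ that is bounded in $L^{s/2}_{\mathrm{loc}}(\{u<\psi\})$ along the sequence. Its weak limit is therefore its mean under $\nu_x$. We write $\E$, $\Var$ and $\Cov$ for mean, variance and covariance under $\nu_x$. All relations hold for a.e.\ $x\in\{u<\psi\}$.

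\emph{Step 3: Two constraints on the Young measure.} The rows of $T(a_k,b_k)+P_kI$ have divergences bounded in $L^\beta_{\mathrm{loc}}$. By the div-curl lemma, the determinant $P^2-|H|^2$ of this matrix commutes with the weak limit. This means
\begin{equation}\label{eq:var}
\E|H-\E H|^2=\Var P.
\end{equation}

The div-curl lemma also applies to the six products in the identity
\[
(qa\cdot a)(qb\cdot b)-(qa\cdot b)(qb\cdot a)=(a\wedge b)(qa\wedge qb).
\]
This identity is valid for any four vectors in place of $a,b,qa,qb$, in particular for their means. Since $qa\wedge qb=m\theta\,a\wedge b$, we obtain
\[
\E[qa\cdot a]\,\E[qb\cdot b]-(\E[qa\cdot b])^2=m\,\E[a\wedge b]\,\E[\theta\,a\wedge b].
\]
By \eqref{eq:alg} and the Cauchy--Schwarz inequality, the left side is at least
\[
(\E|H|)^2-(\E[qa\cdot b])^2=4m\,\E[\theta\kappa_+]\,\E\kappa_-.
\]
The right side is at most $4m\,\E[\sqrt{\kappa_+\kappa_-}]\,\E[\theta\sqrt{\kappa_+\kappa_-}]$. Applying Cauchy--Schwarz to both factors, we arrive at
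\begin{equation}\label{eq:minor}
\E[\theta\kappa_+]\,\E\kappa_-\le\E\kappa_+\,\big(\E\kappa_-\,\E[\theta^2\kappa_-]\big)^{1/2}.
\end{equation}

\emph{Step 4: The constraints force $\Var P=0$.} Put $\theta_0=(\E\theta^2)^{1/2}\in[m,M]$. The projection formula \eqref{eq:theta} implies
\begin{equation}\label{eq:mono}
(\theta-\theta_0)(\kappa_+-\alpha\theta)\ge0.
\end{equation}
As $P-\E P$ has the sign of $\theta-\theta_0$, this gives
\[
\Cov(P,\theta\kappa_+)\ge\Cov(P,\alpha\theta^2)=2\Var P.
\]
By \eqref{eq:var}, $\Var|H|\le\Var P$, so $\Cov(P,|H|)\le\Var P$. Since $m\kappa_-=|H|-\theta\kappa_+$, we conclude that
\[
m\Cov(P,\kappa_-)\le-\Var P.
\]
Suppose that $\Var P>0$. Then $\E\kappa_->0$ and $\E[\theta^2\kappa_-]<\theta_0^2\,\E\kappa_-$. So \eqref{eq:minor} yields $\E[(\theta-\theta_0)\kappa_+]\le0$. On the other hand, $\theta$ is not $\nu_x$-a.e.\ constant, and \eqref{eq:mono} gives
\[
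\E[(\theta-\theta_0)\kappa_+]\ge\alpha\,\E[(\theta-\theta_0)\theta]=\alpha\theta_0(\theta_0-\E\theta)>0.
\]
This contradiction shows that $\Var P=0$.

By \eqref{eq:var}, both $\theta$ and $H$ are $\nu_x$-a.e.\ constant. So is $q$, since either $q=mI$ or, by \eqref{eq:H},
\[
q=mI+\frac{\theta-m}2\Big(I+\frac{T(a,b)}{|H|}\Big).
\]
Hence $\E|q|^2=|\E q|^2$, and $q_k$ converges strongly in $L^2(\{u<\psi\})$.
\end{proof}

Together with Proposition~\ref{prop:two}, this shows that the local minimizers of \eqref{eq:P} form a relatively compact subset of $L^2$. For the regularized problems we obtain our first main result.

\begin{theorem}\label{thm:conv}
Let $f,u_d\in L^2(\Omega)$ and $\gamma_k\to\infty$. Let $q_k$ be any local minimizer of $(P_{\gamma_k})$, with state $u_k$ and with $p_k$ given by \eqref{eq:regadj}. Then there are $q\in\Qad$ and an adjoint state $p$ for $q$ such that, along a subsequence,
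\begin{align*}
q_k&\to q&&\text{in }L^t\text{ for all }t<\infty,\\
u_k&\to u=S(q),\quad p_k\rightharpoonup p&&\text{in }H^1_0(\Omega),\\
r_{\gamma_k}(u_k)&\rightharpoonup\lambda&&\text{in }L^2(\Omega),\\
r_{\gamma_k}'(u_k)p_k&\rightharpoonup\mu&&\text{in }H^{-1}(\Omega).
\end{align*}
The limit satisfies \eqref{eq:vi}, \eqref{eq:cons} and the C-stationarity conditions
\begin{equation}\label{eq:C}
\begin{gathered}
-\nabla\cdot(q\nabla p)=u-u_d-\mu,\qquad\lambda p=0\ \text{ a.e.},\\
\langle\mu,\varphi\rangle=0\quad\forall\varphi\in H^1_0(\cI),\qquad\langle\mu,p\rangle\ge0.
\end{gathered}
\end{equation}
If the $q_k$ are global minimizers, then $q$ is a global minimizer of \eqref{eq:P}.
\end{theorem}
\begin{proof}
Apart from Proposition~\ref{prop:compact}, the arguments are the usual ones, cf.~\cite{SchW,SW}. Write $r_k=r_{\gamma_k}(u_k)$ and $r_k'=r_{\gamma_k}'(u_k)$. Testing \eqref{eq:reg} with $u_k$ bounds $u_k$ in $H^1_0(\Omega)$. Testing with $\min(r_k,j)$ and letting $j\to\infty$ gives $\|r_k\|\le\|f\|$, and hence $\|(u_k-\psi)^+\|\to0$. Testing \eqref{eq:regadj} with $p_k$ bounds $\|\nabla p_k\|$ and $(r_k',p_k^2)$.

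By Lemma~\ref{lem:var}(ii) and Proposition~\ref{prop:compact}, we may assume that $q_k\to q$ a.e.\ and in every $L^t$, $t<\infty$. We may also assume that $u_k,p_k,r_k$ have weak limits $u,p,\lambda$. Then $u\le\psi$, $\lambda\ge0$ and $-\nabla\cdot(q\nabla u)=f-\lambda$. Also $(\lambda,u-\psi)=\lim(r_k,u_k-\psi)\ge0$, so $u=S(q)$. The states converge strongly because
\[
m\|\nabla(u_k-u)\|^2\le(f-r_k,u_k-u)-(q_k\nabla u,\nabla(u_k-u))\to0.
\]
The same argument shows that the regularized states of a fixed control $\hat q$ tend to $S(\hat q)$. This gives the assertion on global minimizers.

Passing to the limit in \eqref{eq:regadj} gives $r_k'p_k\rightharpoonup\mu$ and the equation in \eqref{eq:C}. Each compact subset of $\cI$ lies in $\{u_k<\psi\}$ for large $k$. In \eqref{eq:sys}, $\nabla p_k$ is only multiplied by factors that converge strongly in $L^2$. Hence $p$ is compatible with $(q,u)$, and $\mu$ vanishes on $H^1_0(\cI)$. From $r_k^2=\frac13r_k'r_k(u_k-\psi)^+$ we obtain
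\[
(r_k,|p_k|)^2\le\tfrac13(r_k',p_k^2)\,\|r_k\|\,\|(u_k-\psi)^+\|\to0,
\]
so $\lambda p=0$. Finally, $(q\nabla p,\nabla p)\le\liminf(q_k\nabla p_k,\nabla p_k)\le(u-u_d,p)$, which is $\langle\mu,p\rangle\ge0$.
\end{proof}

\section{Strong Stationarity}\label{sec:strong}
In this section, we assume $f\in L^\infty(\Omega)$, as in~\cite{SW}. A control $q$ with state $u=S(q)$ is \emph{strongly stationary} if there are $p\in H^1_0(\Omega)$ and $\mu\in H^{-1}(\Omega)$ satisfying \eqref{eq:vi} and
\begin{equation}\label{eq:S}
-\nabla\cdot(q\nabla p)=u-u_d-\mu,\qquad p\in\cK,\qquad\langle\mu,\varphi\rangle\ge0\quad\forall\varphi\in\cK.
\end{equation}
These conditions imply \eqref{eq:C}. Together with \eqref{eq:Z}, they give $(g,Z(h))\ge\langle h,p\rangle$ for all $h$. So they also imply the primal condition of~\cite[Lemma~3.3]{HKNSWW}, that no feasible direction has a negative derivative.

Each adjoint state in Proposition~\ref{prop:two} satisfies one of the two sign conditions in \eqref{eq:S}. Our aim is to show that the two states coincide.

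\subsection{Uniqueness of the Adjoint State}
We need the following facts from~\cite[Chapters~3 and~5]{AIM}. A planar map $F\in H^1_{\mathrm{loc}}$ with $|DF|^2\le C\det DF$ is called quasiregular. On a disc, it is a holomorphic function of a quasiconformal homeomorphism. If it is not constant, it is therefore nonconstant on each subdisc and locally quasiconformal outside a discrete set, and $\det DF>0$ a.e. Quasiconformal maps preserve null sets and $H^1_{\mathrm{loc}}$, and they obey the chain rule and the change of variables formula.

\begin{proposition}\label{prop:unique}
Let $f\in L^\infty(\Omega)$, $q\in\Qad$ and $u=S(q)$. Let $p_0,p_1$ be compatible with $(q,u)$. If $D$ is a component of $\cI$ with $|D\cap\omega|>0$, then $\nabla p_0=\nabla p_1$ a.e.\ in $D$.
\end{proposition}
\begin{proof}
Set $a=\nabla u$, $b=\nabla p_1$, $h=p_1-p_0$ and $\eta=\nabla h$. Then $a,b,\eta\in L^s_{\mathrm{loc}}(D)$ and $\nabla\cdot(q\eta)=0$ in $D$. Suppose that $h$ is not constant on $D$.

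\emph{Step 1: $\theta$ takes only the values $m$ and $M$ in $D$.} On each disc in $D$ there is $h^*$ with $\eta^*:=\nabla h^*=i\,q\eta/m$. The map $F=h+ih^*$ has Jacobian $J_F=q\eta\cdot\eta/m\ge|\eta|^2$, so it is quasiregular. Since $D$ is connected, the facts above show that $F$ is nonconstant on every such disc. Hence $\eta\ne0$ a.e.\ in $D$.

By \eqref{eq:refl}, $\nabla p_j=c_jRa$ on $\omega$ for $j=0,1$. So $\eta$ and $b$ are real multiples of $Ra$ there. Where $m<\theta<M$, we have $c_j(a\cdot n)^2=\alpha\theta$ for both $j$, and thus $\eta=0$. This part of $D$ is therefore a null set.

Lemma~\ref{lem:alg} applies to $\eta$. Put $H_0=H(a,\eta)$. Subtracting \eqref{eq:hopf} for $p_0$ from \eqref{eq:hopf} for $p_1$ removes $P$ and leaves
\begin{equation}\label{eq:H0}
2\bar\partial H_0=-f\bar\eta\in L^s_{\mathrm{loc}}(D).
\end{equation}
Hence $H_0\in W^{1,s}_{\mathrm{loc}}(D)$ is continuous, and $U=\{x\in D\mid H_0(x)\ne0\}$ is open.

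\emph{Step 2: $\theta$ is a.e.\ constant on each component of $U$.} A discrete set does not disconnect a planar domain. It thus suffices to prove that $\theta$ is constant on any disc $B\Subset U$ on which $F$ is quasiconformal. On $B$, $|H_0|\le M|a||\eta|$ is bounded from below. So $J_F^{-1}\le C|a|^2$, and
\begin{equation}\label{eq:invJ}
J_F^{-1}\in L^1(B).
\end{equation}

Let $\tilde p=p_1\circ F^{-1}$, $k=(\partial_1\tilde p)\circ F$ and $l=(\partial_2\tilde p)\circ F$. Then $b=k\eta+l\eta^*$. On $\omega$, $b$ is parallel to $\eta$, so $l=0$ there. Consequently $\theta l=ml$ a.e.\ in $B$. We also have
\[
q\eta\cdot\eta=mJ_F,\qquad q\eta\cdot\eta^*=0,\qquad q\eta^*\cdot\eta^*=\theta J_F.
\]
For $\varphi\in C_c^\infty(F(B))$, it follows that
\[
qb\cdot\nabla(\varphi\circ F)=mJ_F\,(\nabla\tilde p\cdot\nabla\varphi)\circ F.
\]
In the new coordinates, \eqref{eq:adj} is therefore the Poisson equation
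\[
-m\Delta\tilde p=\tilde g:=(g/J_F)\circ F^{-1}\qquad\text{in }F(B).
\]
By \eqref{eq:invJ},
\[
\int_{F(B)}|\tilde g|^{4/3}=\int_B|g|^{4/3}J_F^{-1/3}\le\|g\|^{4/3}\Big(\int_BJ_F^{-1}\Big)^{1/3}<\infty.
\]
Hence $\nabla\tilde p\in W^{1,4/3}_{\mathrm{loc}}\cap L^2_{\mathrm{loc}}$. For smooth $v$ and $B'\Subset B$, H\"older's inequality and $|DF|\le CJ_F^{1/2}$ give
\begin{align*}
\int_{B'}|v\circ F|&\le\|v\|_{L^2(F(B'))}\Big(\int_BJ_F^{-1}\Big)^{1/2},\\
\int_{B'}|\nabla(v\circ F)|&\le C\|\nabla v\|_{L^{4/3}(F(B'))}\Big(\int_BJ_F^{-1}\Big)^{1/4}.
\end{align*}
Mollifying $\nabla\tilde p$, we conclude that $k,l\in W^{1,1}_{\mathrm{loc}}(B)\subset L^2_{\mathrm{loc}}(B)$.

Off $\omega$ we have $\eta^*=i\eta$, so $b=(k+il)\eta$. On $\omega$ we have $b=k\eta$ and $l=0$. In both cases, \eqref{eq:H} gives
\[
H(a,b)=(k-il)H_0\in W^{1,1}_{\mathrm{loc}}(B).
\]
Now \eqref{eq:hopf} shows that the real function $P$ lies in $W^{1,1}_{\mathrm{loc}}(B)$. It takes at most two values, so it is constant on $B$.

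\emph{Step 3: $\theta=M$ a.e.\ in $D$.} Let $U_+$ be the union of the components of $U$ on which $\theta=M$. This set is not empty, because $|H_0|\ge m|a||\eta|>0$ a.e.\ on $D\cap\omega$. Put $H_+=\chi_{U_+}H_0$. The functions $\chi_{U_+}(1-\varepsilon/|H_0|)^+H_0$ vanish near $D\cap\partial U_+$, have gradients bounded by $|\nabla H_0|$, and tend to $H_+$ uniformly as $\varepsilon\downarrow0$. So $H_+\in W^{1,s}_{\mathrm{loc}}(D)$, and $\nabla H_+=0$ a.e.\ outside $U_+$.

On $U_+$, \eqref{eq:refl} gives $|\eta|\le|H_0|/(m|a|)\le|b||H_0|/(\alpha mM)$. With \eqref{eq:H0} and the boundedness of $f$, we obtain
\[
\bar\partial H_+=\tau H_+\quad\text{in }D,\qquad|\tau|\le C|b|\in L^s_{\mathrm{loc}}(D).
\]
We apply the similarity principle of Bers and Vekua. On any disc $B\Subset D$, the Cauchy transform $v$ of $\chi_B\tau$ lies in $W^{1,s}(B)$, and $e^{-v}H_+$ is holomorphic. Since $H_+\not\equiv0$ and $D$ is connected, the zeros of $H_+$ are isolated. Thus $U_+$ has full measure in $D$.

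\emph{Step 4: Contradiction.} If $D=\Omega$, then $h\in H^1_0(\Omega)$ solves the homogeneous equation, so $h=0$. Otherwise, $\partial D\cap\Omega$ is a nonempty subset of $\cA$. Choose a disc in $D$ that touches this set at a point $x_0$. For small $r$, Step~3, \eqref{eq:refl} and Lemma~\ref{lem:contact} give
\[
\alpha Mr^2\le\alpha M|D\cap B_r(x_0)|\le\int_{B_r(x_0)}|a||b|\le Cr^2\|b\|_{L^2(B_r(x_0))}=o(r^2),
\]
which is impossible.
\end{proof}

\subsection{Optimality Conditions}
Let $\cE$ be the union of $\cA\cap\{f=0\}$ and of those components of $\cI$ on which $q=mI$ a.e.

\begin{theorem}\label{thm:strong}
Let $f\in L^\infty(\Omega)$ and $u_d\in L^2(\Omega)$, and let $q$ be a local minimizer of \eqref{eq:P}. Then $q$ has an adjoint state $p\in\cK$ whose multiplier satisfies
\[
\langle\mu,\varphi\rangle\ge0\qquad\text{for all }\varphi\in\cK\text{ with }\nabla\varphi=0\text{ a.e.\ on }\cE.
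\]
If $|\cE|=0$, then $p$ is the only adjoint state in the sense of Definition~\ref{def:adj}, and $q$ is strongly stationary.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:contact}, $\lambda\ne0$ a.e.\ on $\cA\setminus\cE$. Every adjoint state thus vanishes a.e.\ on this set, and so does its gradient. With Proposition~\ref{prop:unique}, the gradients of any two adjoint states agree a.e.\ outside $\cE$.

Take $p_0,p_1$ from Proposition~\ref{prop:two} and set $p=p_0$. For $\varphi$ as in the statement,
\[
\langle\mu,\varphi\rangle=\langle\mu_1,\varphi\rangle+(q\nabla(p_1-p_0),\nabla\varphi)=\langle\mu_1,\varphi\rangle\ge0.
\]
If $|\cE|=0$, this holds for all $\varphi\in\cK$, and any two adjoint states coincide in $H^1_0(\Omega)$.
\end{proof}

\begin{corollary}\label{cor:strong}
Let $\Omega$ be Lipschitz and simply connected, and let $f\in L^\infty(\Omega)$ be positive a.e. Then every local minimizer $q\not\equiv q_{\min}I$ of \eqref{eq:P} is strongly stationary. If the limit $q$ in Theorem~\ref{thm:conv} is such a minimizer, then the limits $p$ and $\mu$ themselves satisfy \eqref{eq:S}. This applies to every limit $q\not\equiv q_{\min}I$ of global minimizers of $(P_\gamma)$.
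\end{corollary}
\begin{proof}
We show that $f\ge0$ makes $\cI$ connected. The state is continuous up to $\partial\Omega$ and vanishes there~\cite[Chapter~8]{GT}, so $\cA$ is compact. By the Riemann mapping theorem, $\cA$ lies in a compact subset of $\Omega$ whose complement in $\Omega$ is connected. This complement lies in one component of $\cI$. Any other component $D$ satisfies $D\Subset\Omega$, $u=\psi$ on $\partial D$, and $-\nabla\cdot(q\nabla u)\ge0$ in $D$. The minimum principle then gives $u\ge\psi$ in $D$, a contradiction.

By \eqref{eq:theta}, $q=mI$ a.e.\ on $\cA$, where $\nabla u=0$. Hence $q\not\equiv mI$ and $f>0$ imply $|\cE|=0$. Theorems~\ref{thm:strong} and~\ref{thm:conv} now give all assertions.
\end{proof}

\section{Examples}\label{sec:ex}
In this section, we show that each of the two parts of $\cE$ can destroy strong stationarity. A third example shows that the biactive set can have positive capacity when $|\cE|=0$. Throughout, $m=\psi=1$ and $M>1$.

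\subsection{Example 1: The Constant Control}
Let
\[
w=x_2^4+((|x_1|-1)^+)^4,\qquad\Omega=\{w<1\},\qquad\Sigma=[-1,1]\times\{0\}.
\]
Set $u=1-w$, $f=\Delta w$ and $u_d=u-1$. The domain is convex and of class $C^3$, and $f$ is bounded and positive off $\Sigma$. We have $u=S(I)$, $\lambda=0$, $\cA=\Sigma$ and $g=1$.

The control $I$ is not strongly stationary. Indeed, $\cK$ contains all $\varphi\le0$, so \eqref{eq:S} would give $-\Delta p\ge1$. Then $p>0$ q.e.\ on $\Sigma$, which has positive capacity. This contradicts $p\in\cK$.

We claim that $I$ is nevertheless the unique global minimizer for large $\alpha$. Let $q=I+d\in\Qad$ with $\delta=\|d\|_{L^1}>0$. Constants below depend only on $M$. For measurable $A\subset\Omega$, let $v_A\in H^1_0(\Omega)$ solve $-\nabla\cdot(q\nabla v_A)=\nabla\cdot(\chi_Ad\nabla u)$, and put $L_A=\sup_A|\nabla u|$. The energy estimate and the $L^\infty$ estimate for data in $L^4$ \cite[Chapter~8]{GT} give
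\[
\|\nabla v_A\|\le CL_A\delta^{1/2},\qquad\|v_A\|_{L^\infty}\le CL_A\delta^{1/4}.
\]
Moreover, $-\Delta v_A=\nabla\cdot(\chi_Ad\nabla u+d\nabla v_A)$, and the field on the right has $L^1$ norm at most $CL_A\delta$. The inverse Dirichlet Laplacian maps $L^\infty(\Omega)$ to $W^{1,\infty}(\Omega)$. By duality, $\|v_A\|_{L^1}\le CL_A\delta$. If $A\cap B_r(x)=\emptyset$, then the zero extension of $|v_A|$ is a subsolution in $B_r(x)$, so $|v_A(x)|\le Cr^{-2}L_A\delta$.

Fix $x\in\Omega$ and let $\rho^4=w(x)+\delta$. Since $w^{1/4}$ is Lipschitz and $|\nabla w|\le4w^{3/4}$, we have $|\nabla u(y)|\le C(\rho+|x-y|)^3$. Split $\Omega$ into its intersections with $B_\rho(x)$ and with the annuli of radii $2^{j-1}\rho$ and $2^j\rho$, $j\ge1$, around $x$. The above bounds and Young's inequality give
\[
|v_\Omega(x)|\le C\rho^3\delta^{1/4}+C\delta\sum_{2^{j-1}\rho\le\operatorname{diam}\Omega}2^j\rho\le w(x)+C_1\delta.
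\]
Thus $u+v_\Omega-C_1\delta$ lies below the obstacle. It solves the equation with coefficient $q$ and load $f$, and it is negative on $\partial\Omega$. By comparison, $S(q)\ge u+v_\Omega-C_1\delta$. Since $d\succcurlyeq0$, we have $\operatorname{tr}d\ge|d|$, and so
\[
J(q,S(q))-J(I,u)\ge\int_\Omega(S(q)-u)+\alpha\int_\Omega\operatorname{tr}d\ge(\alpha-C)\delta.
\]
This proves the claim. The exception in Corollary~\ref{cor:strong} is therefore needed.

\subsection{Example 2: A Load with Zeros}
Let $\Omega=B_1$, and first consider a constant load $f_0>0$. For $q\in\Qad$, the function $w=1-S(q)$ is a subsolution with $0\le w\le1$. Testing with $\zeta^2w$, where $\zeta$ is a cutoff function, gives $f_0\int\zeta^2w\le M\int w^2|\nabla\zeta|^2$. With the local maximum principle, we get
\[
\sup_{B_r}w\le Cf_0^{-1}(r'-r)^{-4}\big(\sup_{B_{r'}}w\big)^2,\qquad\tfrac12\le r<r'\le1.
\]
For large $f_0$, induction over the radii $r_j=\frac12+2^{-j-1}$ yields $\sup_{B_{r_j}}w\le16^{-j}$. Hence $S(q)=1$ and $\lambda=f_0$ on $B_{1/2}$ for all $q\in\Qad$. The load $f=f_0\chi_{\Omega\setminus B_{1/4}}\ge0$ therefore has the same map $S$.

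Take this load and $u_d=S(MI)-\chi_{B_{1/4}}$. Up to a constant, the tracking term is $\frac12\|S(q)-S(MI)\|^2$. We have $S(I)\ne S(MI)$, since near $\partial\Omega$ their Laplacians are $-f_0$ and $-f_0/M$. So for small $\alpha$, the global minimizers, which exist by~\cite[Theorem~2.2]{HKNSWW}, differ from $I$. As $\cI$ is connected, $\cE=B_{1/4}$ for each of them.

None of them is strongly stationary. Otherwise $p=0$ on $B_{1/2}\setminus B_{1/4}$, so $\varphi=\chi_{B_{1/4}}p\le0$ lies in $\cK$. Since $g=1$ on $B_{1/4}$,
\[
0\le\langle\mu,\varphi\rangle=\int_{B_{1/4}}(p-q\nabla p\cdot\nabla p).
\]
This forces $p=0$, and hence $\mu=1$, in $B_{1/4}$. That contradicts \eqref{eq:S} for nonzero $\varphi\le0$ supported in $B_{1/4}$.

\subsection{Example 3: A Biactive Segment}
Let $\Omega,w,u,\Sigma$ be as in Example~1, and let $a=\nabla u$. Then $|a|\le4$, with equality at $(0,1)$. Given $\alpha>0$, set $c=5\alpha/64$. Choose a smooth function $\Gamma$ with $\Gamma(0)=0$, $\Gamma'(0)=c$, $-c/5\le\Gamma'\le c$, and $\Gamma=0$ on $[\frac12,1]$. Choose $0\le\zeta\in C_c^\infty((-1,1)\times(-\frac12,\frac12))$ with $\zeta(0)>0$. For small $\varepsilon>0$, put
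\[
p=\Gamma(u)-\varepsilon\zeta\,(1+|x_2|),\qquad b=\nabla p,\qquad\mu=-2\varepsilon\zeta\,\mathcal H^1|_\Sigma.
\]
Then $p\le cw$ and $|b-ca|^2\le(24c/5)^2<2\alpha c$.

Define $q$ from $(a,b)$ by the projection of Section~\ref{sec:point}. It is Lipschitz, equals $I$ near $\operatorname{supp}\zeta$, and differs from $I$ near $(0,1)$. The functions $f=-\nabla\cdot(qa)$ and $g=-\nabla\cdot(qb)+\mu$ are bounded. With $u_d=u-g$, we have $u=S(q)$, $\lambda=0$, $\cA=\Sigma$ and $|\cE|=0$. Conditions \eqref{eq:vi} and \eqref{eq:S} hold, and both $p$ and $\mu$ are strictly negative on a segment of $\Sigma$.

To see that $q$ is a global minimizer, let $\hat q=q+d\in\Qad$ have state $u+e$ and multiplier $\hat\lambda$. Test the difference of the state equations with $e$ and with $p$. Since $\hat\lambda e=\hat\lambda w$ and $\langle\mu,e\rangle\ge0$, this gives
\[
-(da,\nabla e)\ge\|\nabla e\|^2+(\hat\lambda,w),\qquad(g,e)\ge-(\hat\lambda,p)-(da,b)-(d\nabla e,b).
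\]
Using \eqref{eq:vi}, we obtain
\[
J(\hat q,u+e)-J(q,u)\ge(\hat\lambda,cw-p)+c\|\nabla e\|^2-(d\nabla e,b-ca)+\frac\alpha2\|d\|^2\ge0.
\]

\section{Summary and Outlook}\label{sec:out}
Domain variations add the conservation law \eqref{eq:cons} to the optimality system of~\cite{HKNSWW}. In the plane, the enlarged system has two properties. It forces strong compactness of the controls, so the regularization limit can be taken along arbitrary local minimizers. For bounded loads, it also determines the adjoint gradient outside $\cE$, so local minimizers with $|\cE|=0$ are strongly stationary.

Both arguments are two-dimensional, and we do not know whether the results hold in three dimensions. They also use that the obstacle is constant and that the control cost is centered at zero. The shifted cost $\|q-q_d\|^2$ from the computations in~\cite{HKNSWW} is thus not covered. Finally, it remains open whether compactness holds for points that satisfy \eqref{eq:vi} and \eqref{eq:regadj} but not the conservation law.

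\end{document}
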